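\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Tracy--Widom law for the Fr\'echet mean of projective Wishart samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Fr\'echet mean, for the affine-invariant distance, of $m$ independent projective Wishart matrices whose dimension $d$ is proportional to their number $n$ of degrees of freedom. The results hold for every fixed $m$ and every limit of $d/n$ in $(0,1)$, for real and for complex matrices. First, the spectral distribution of the mean is within $O(1/d)$ of a free convolution. Second, its largest and smallest eigenvalues have Tracy--Widom fluctuations, under the condition on the covariance parameter which is used for a Wishart matrix. Third, we compute the efficiency of the Fr\'echet mean relative to the arithmetic mean for large $m$.
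\end{abstract}

\noindent \textbf{keywords}: Wishart distributions, Fr\'echet means, Tracy--Widom law, free probability.

\section{Introduction}

Covariance matrices are often averaged by their Fr\'echet mean for the affine-invariant distance, also called the Karcher mean, see \cite{Moakher,Bhatia}. The basic statistical model for this operation is a sample of $m$ independent $d\times d$ Wishart matrices with parameters $\Sigma$ and $n$. Chevallier \cite{Chevallier} showed that, once determinants are normalized to $1$, the Fr\'echet mean of their distribution is $\Sigma$, and proposed to study the convergence of estimators of this parameter. The estimator suggested by this result is the empirical Fr\'echet mean $\hat\Sigma$. Unlike the arithmetic mean, it is unaffected when each matrix carries an unknown scaling factor.

For fixed $d$ and large $m$, Fr\'echet means obey central limit theorems \cite{BP,Schwartzman}, and the authors of \cite{Zhuang} compare the two means on complex Wishart samples. In applications $d$ is often comparable to $n$, which has motivated corrections of the mean based on random matrix theory \cite{Bouchard}. In this regime the arithmetic mean, being a Wishart matrix, is well understood. In particular its extreme eigenvalues follow the Tracy--Widom law \cite{Johnstone,ElKaroui,LeeSchnelli,HHN,FanJohnstone}. For the harmonic mean, which is a rational function of the sample, the limits of the spectral distribution and of the error in operator norm are found in \cite{Lodhia,LLL}. The Fr\'echet mean of three or more matrices is only defined implicitly. Its asymptotic spectrum is studied in \cite{Ferri} for deterministic structured matrices, but we know of no such result for Wishart samples, and of no result on fluctuations in growing dimension.

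Our starting point is that $\hat\Sigma$ is exactly a projective Wishart matrix with $mn$ degrees of freedom and a random parameter. This follows from a classical independence property \cite{OlkinRubin}. The difficulty is that the Tracy--Widom law requires precise information on the spectrum of this parameter, for which we have no formula. We obtain it by proving that the Fr\'echet mean is approximated exponentially fast by noncommutative polynomials, uniformly in the dimension. Two existing tools then apply. The polynomial interpolation method of \cite{CGTV} locates the spectral distribution of the parameter, and an inequality of the type found by Haagerup and Bo\.zejko \cite{Haagerup,Bozejko} shows that it has enough mass near its edges.

Section \ref{sec:W} recalls what we need on Wishart matrices, and section \ref{sec:F} proves the approximation theorem. The main results are in section \ref{sec:P}. First, the spectral distribution of $\hat\Sigma$ is deterministic up to an error of order $1/d$ (Theorem \ref{th:global}). Second, for every $m$ and every limit $c\in(0,1)$ of $d/n$, both extreme eigenvalues of $\hat\Sigma$ follow the Tracy--Widom law (Theorem \ref{th:TW}). Third, for large $m$ the efficiency of $\hat\Sigma$ is the squared correlation of $t$ and $\log t$ under the Marchenko--Pastur law (Theorem \ref{th:eff}).

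\section{Wishart distributions in high dimension}
\label{sec:W}

Let $K=\mathbb R$ and $k=1$, or $K=\mathbb C$ and $k=2$. Let $\mathcal P_d(K)$ be the cone of positive definite matrices, $\mathcal S$ its subset of matrices of determinant $1$, and $\pi(X)=\det(X)^{-1/d}X$. The Wishart distribution $\mathcal W(\Sigma,n)$ is the law of $\sum_{j=1}^nY_jY_j^*$ for independent centered Gaussian vectors of covariance $\Sigma$, circular if $K=\mathbb C$. Its image by $\pi$ is $P\mathcal W(\Sigma,n)$. We write $\|A\|$ for the operator norm and $\mu_A$ for the empirical distribution of the eigenvalues of $A$. The extreme points of the support of a measure $\theta$ are $t_-(\theta)\le t_+(\theta)$. The Marchenko--Pastur law of mean $1$ and variance $c$ is $\MP_c$.

Throughout, $m\ge2$ is fixed, $N=mn$, $d\to\infty$ and
$$c_d=d/n\to c\in(0,1),\qquad \gamma_d=d/N\to\gamma=c/m .$$
The parameter $\Sigma\in\mathcal S$ depends on $d$ and has its spectrum in a fixed interval $[\delta,1/\delta]$. Fix a compact interval $J\subset(0,1)$ with $c$ in its interior, and decrease $\delta$ so that $(\delta,1/\delta)$ contains the support of $\MP_{c'}$ for all $c'\in J$. The sample is
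$$X_i=n\,\Sigma^{\frac12}W_i\Sigma^{\frac12},\qquad nW_1,\dots,nW_m\ \text{ independent of law }\mathcal W(I,n).$$
Let $\Omega$ be the event that all the $W_i$ have their spectrum in $[\delta,1/\delta]$. Concentration of the extreme singular values of Gaussian matrices gives, uniformly for $d/n\in J$,
\begin{equation}
\label{eq:conc}
\mathbb P(\Omega^c)\le Ce^{-d/C},\qquad \E\|W_i\|^j\le C^j\quad(1\le j\le d).
\end{equation}

We use standard notions of free probability \cite{VDN}, in particular the free multiplicative convolution $\boxtimes$. Given a probability measure $\sigma$ on $[\delta,1/\delta]$, let $x=(x_0,\dots,x_m)$ be free self-adjoint elements of a $C^*$-algebra with a faithful tracial state $\tau=\tau_{\sigma,c}$, where $x_0$ has law $\sigma$ and $x_1,\dots,x_m$ have law $\MP_c$. We rely on two known results, in which determinants need not be normalized.

\medskip
\noindent\textbf{(A) Asymptotic freeness.} \emph{If $\mu_\Sigma\to\sigma$ and $q$ is a noncommutative polynomial, then $\frac1d\tr q(\Sigma,W_1,\dots,W_m)\to\tau(q(x))$ in probability and in expectation. If moreover $\|p(\Sigma)\|\to\|p(x_0)\|$ for every polynomial $p$, then $\|q(\Sigma,W_1,\dots,W_m)\|\to\|q(x)\|$ in probability.}

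\medskip
The second assertion is the strong asymptotic freeness of deterministic matrices and GUE matrices \cite{Male} or GOE matrices \cite{FSW}. Indeed $W_i$ is a multiple of $PG_i(I-P)G_iP$, where $G_i$ is such a matrix of size $d+n$ and $P$ is a coordinate projection of rank $d$.

For a probability measure $\theta$ with compact support in $(0,\infty)$, set
$$g_\theta(z)=\frac1z+\gamma_d\int\frac{t}{1-tz}\dd\theta(t),\quad\text{so that}\quad z^2g_\theta'(z)=\gamma_d\int\Big(\frac{tz}{1-tz}\Big)^2\dd\theta(t)-1 .$$
The last integral increases on $(0,1/t_+(\theta))$ and decreases on $(1/t_-(\theta),\infty)$. Hence $g_\theta$ has at most one critical point $z_+(\theta)$ in the first interval and at most one critical point $z_-(\theta)$ in the second. They are nondegenerate, and they exist when $\theta$ has finite support. Put
$$E_\pm(\theta)=g_\theta(z_\pm(\theta)),\qquad s_\pm(\theta)=\big|\tfrac12g_\theta''(z_\pm(\theta))\big|^{1/3}.$$
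For a sequence of matrices $T\in\mathcal P_d(K)$, consider the conditions
$$(H_+):\ \limsup\lambda_{\max}(T)z_+(\mu_T)<1,\qquad (H_-):\ \liminf\lambda_{\min}(T)z_-(\mu_T)>1 .$$
Both hold for $T=I$, where $z_\pm=1/(1\pm\sqrt{\gamma_d})$. Let $\mathrm{TW}_k$ be the real ($k=1$) or complex ($k=2$) Tracy--Widom law.

\medskip
\noindent\textbf{(B) Edges of Wishart matrices} (\cite{ElKaroui,HHN} for $k=2$, \cite{LeeSchnelli,FanJohnstone} for $k=1$). \emph{Let $T$ be deterministic, with spectrum in a fixed compact subset of $(0,\infty)$ and with $\mu_T$ weakly convergent. Let $NF\sim\mathcal W(T,N)$. Under $(H_+)$ and $(H_-)$ respectively,}
$$N^{2/3}\,\frac{\lambda_{\max}(F)-E_+(\mu_T)}{s_+(\mu_T)}\Rightarrow\mathrm{TW}_k,\qquad N^{2/3}\,\frac{E_-(\mu_T)-\lambda_{\min}(F)}{s_-(\mu_T)}\Rightarrow\mathrm{TW}_k .$$

\section{The Fr\'echet mean and its polynomial approximations}
\label{sec:F}

The affine-invariant distance is given by $\dist(X,Y)^2=\tr\log^2(X^{-\frac12}YX^{-\frac12})$. The Fr\'echet mean $\Lambda=\Lambda(A_1,\dots,A_m)$ minimizes $\sum_i\dist(\Lambda,A_i)^2$. It is the unique positive definite solution of
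\begin{equation}
\label{eq:K}
\sum_{i=1}^m\log\big(\Lambda^{-\frac12}A_i\Lambda^{-\frac12}\big)=0,
\end{equation}
and it is equivariant under the maps $A\mapsto GAG^*$, see \cite{Moakher,Bhatia}. By Eq.~(\ref{eq:K}), the mean commutes with inversion and with $\pi$, and its determinant is the geometric mean of the $\det A_i$. The Fr\'echet mean in $\mathcal S$ of the projective Wishart sample $\pi(X_1),\dots,\pi(X_m)$ is therefore
$$\hat\Sigma=\pi(F),\qquad F=\Sigma^{\frac12}\Lambda(W_1,\dots,W_m)\Sigma^{\frac12}.$$
If the $A_i$ have their spectrum in $[\delta,1/\delta]$, so does $\Lambda$. Indeed, if $v$ were a unit eigenvector of $\Lambda$ with eigenvalue $\lambda>1/\delta$, Jensen's inequality would give $v^*\log(\Lambda^{-\frac12}A_i\Lambda^{-\frac12})v\le\log(v^*A_iv/\lambda)<0$ for all $i$. The lower bound follows by inversion.

Let $\mathcal D$ be the set of tuples $A=(A_0,\dots,A_m)$ of complex Hermitian matrices, of any common size, with spectra in $[\delta,1/\delta]$. For a function $f$ which maps each $A\in\mathcal D$ to a matrix of the same size, and for $\rho>0$, set
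$$\|f\|_0=\sup_{A\in\mathcal D}\|f(A)\|,\qquad \|f\|_\rho=\inf\Big\{\sum_{j\ge0}e^{\rho j}\|p_j\|_0\ :\ f=\sum_{j\ge0}p_j\Big\},$$
where $p_j$ is a noncommutative polynomial of degree at most $j$. The functions with $\|f\|_\rho<\infty$ form a unital Banach algebra $\mathcal R_\rho$, stable under adjoints. We call $f$ \emph{regular} if $f\in\mathcal R_\rho$ for some $\rho>0$. For such a function,
\begin{equation}
\label{eq:rho}
\|f\|_\rho\downarrow\|f\|_0\quad\text{as }\rho\downarrow0 .
\end{equation}
To see this, take a decomposition for which $r_D=\sum_{j>D}e^{\rho_0j}\|p_j\|_0\to0$. Grouping its first terms gives $\|f\|_\rho\le e^{\rho D}(\|f\|_0+r_D)+r_D$ for $\rho\le\rho_0$.

If $f=f^*$ is regular with spectra in $[1/L,L]$, then $\|1-f/L\|_\rho<1$ for small $\rho$ by Eq.~(\ref{eq:rho}). Power series then show that $\log f$ and all real powers of $f$ are regular.

\begin{lemma}
\label{lm:newton}
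For every $L>1$ there is $\varepsilon(L)>0$ with the following property. If $y_1,\dots,y_m$ are regular and self-adjoint, with spectra in $[1/L,L]$, and if $\|\frac1m\sum_i\log y_i\|_0<\varepsilon(L)$, then $\Lambda(y_1,\dots,y_m)$ is regular.
\end{lemma}

\begin{proof}
The constants $C$, $r$, $j_0$ below depend only on $L$, while $\rho$ is chosen small depending on the $y_i$. We may assume $\|1-y_i/L\|_\rho\le1-\frac12L^{-2}$. The series of the logarithm shows that $z_i=\log y_i$ satisfies $\|z_i\|_\rho\le C$, and that
$$\Psi(h)=\frac1m\sum_i\log\big((1+h)y_i(1+h)\big)$$
is smooth, with $\|\Psi''\|\le C$, on the ball of some radius $r$ in the self-adjoint part of $\mathcal R_\rho$. A computation in an eigenbasis of each $y_i$ gives $\Psi'(0)=2\mathcal L$, where
$$\mathcal L=\frac1m\sum_i\phi(\ad z_i),\qquad \phi(u)=\frac u2\coth\frac u2=1+\sum_{j\ge1}\frac{2u^2}{u^2+4\pi^2j^2},$$
and $(\ad z)h=zh-hz$. We claim that $\mathcal L$ is invertible on $\mathcal R_\rho$ with $\|\mathcal L^{-1}\|\le2$. The operator
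$$P_{ij}h=\int_{\mathbb R}\pi j\,e^{-2\pi j|t|}\,e^{\ii tz_i}he^{-\ii tz_i}\,\dd t$$
is the function $4\pi^2j^2/(u^2+4\pi^2j^2)$ of $\ad z_i$. Therefore
$$\mathcal L=1+\frac2m\sum_i\sum_{j\ge1}(1-P_{ij}),\qquad 1-P_{ij}=(2\pi j)^{-2}(\ad z_i)^2P_{ij}.$$
We have $\|e^{\ii tz_i}\|_0=1$. For any $\eta>0$, Eq.~(\ref{eq:rho}), Dini's theorem on $[-1,1]$ and submultiplicativity give $\|e^{\ii tz_i}\|_\rho\le(1+\eta)^{1+|t|}$ for all $t$, once $\rho$ is small. Hence $\limsup_{\rho\to0}\sup_{i,j}\|P_{ij}\|\le1$, and $\|1-P_{ij}\|\le C/j^2$. Choose $j_0$ so that the terms with $j>j_0$ contribute at most $\frac14$ to $\mathcal L$. For small $\rho$ we get $\|\mathcal L-(1+2j_0)\|\le2j_0+\frac12$, and a Neumann series proves the claim.

The map $\Gamma(h)=h-\frac12\mathcal L^{-1}\Psi(h)$ thus satisfies $\|\Gamma(0)\|_\rho\le\|\Psi(0)\|_\rho$ and $\|\Gamma'(h)\|\le C\|h\|_\rho$. By Eq.~(\ref{eq:rho}) we may assume $\|\Psi(0)\|_\rho<\varepsilon(L)$. If $\varepsilon(L)$ is small enough, $\Gamma$ is a contraction of the closed ball of radius $2\|\Psi(0)\|_\rho<\min(r,1)$. Its fixed point satisfies $\Psi(h)=0$, which means that $\Lambda(y_1,\dots,y_m)=(1+h)^{-2}$.
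\end{proof}

\begin{theorem}
\label{th:reg}
The Fr\'echet mean is regular. In particular there are $C,\rho>0$, depending only on $m$ and $\delta$, and polynomials $q_D$ of degree at most $D$ such that
$$\|\Lambda(A_1,\dots,A_m)-q_D(A_1,\dots,A_m)\|\le Ce^{-\rho D}$$
for all $D$ and all Hermitian matrices of any size with spectra in $[\delta,1/\delta]$.
\end{theorem}

\begin{proof}
For $t\in[0,1]$, let $\Lambda_t$ be the mean of the $A_i(t)=(1-t)I+tA_i$. Suppose that $\Lambda_t$ is regular, as is the case for $t=0$. The functions $y_i=\Lambda_t^{-\frac12}A_i(t')\Lambda_t^{-\frac12}$ are regular, with spectra in $[\delta^2,\delta^{-2}]$. The logarithm is $\delta^{-2}$-Lipschitz on such matrices, so Eq.~(\ref{eq:K}) gives $\|\frac1m\sum_i\log y_i\|_0\le\delta^{-4}|t'-t|$. By Lemma \ref{lm:newton}, $\Lambda_{t'}=\Lambda_t^{\frac12}\Lambda(y_1,\dots,y_m)\Lambda_t^{\frac12}$ is regular whenever $|t'-t|<\delta^4\varepsilon(\delta^{-2})$. Finitely many steps lead to $t=1$. The variable $A_0$ is removed from the polynomials by setting $A_0=I$.
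\end{proof}

Regular functions can be evaluated on the free variables. By (A) we have $|\tau(q(x))|\le\|q\|_0$ for every polynomial $q$. Applied to the powers of $q^*q$, this gives $\|q(x)\|\le\|q\|_0$. Hence $f\mapsto f(x)$ extends to a $*$-homomorphism on the uniform closure of the polynomials. In particular $\Lambda(x_1,\dots,x_m)$ solves Eq.~(\ref{eq:K}), which has a unique positive invertible solution for Hilbert space operators as well \cite{LawsonLim}. We define $\nu_c$, which also depends on $m$, as the law of
\begin{equation}
\label{eq:b}
b=\bar x^{-\frac12}\Lambda(x_1,\dots,x_m)\,\bar x^{-\frac12},\qquad \bar x=\frac1m\sum_{i=1}^mx_i .
\end{equation}
For example, when $m=2$ we have $b=\sqrt{1-v^2}$ with $v=\bar x^{-\frac12}x_1\bar x^{-\frac12}-1$, and $v$ has the density $\sqrt{c(2-c)-v^2}/(\pi c(1-v^2))$ by \cite{Wachter}. The results below are expressed through the deterministic measure
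$$\theta_d=\mu_\Sigma\boxtimes\nu_{c_d}.$$

\section{Properties of the empirical Fr\'echet mean}
\label{sec:P}

We begin with two lemmas. The first one represents $F$ as a Wishart matrix with a random parameter. The second one compares regular functions of the sample with their free counterparts. Put
$$W=\frac1m\sum_iW_i,\qquad B=W^{-\frac12}\Lambda(W_1,\dots,W_m)W^{-\frac12},\qquad T=\Sigma^{\frac12}B\Sigma^{\frac12}.$$
By Theorem \ref{th:reg}, the matrices $F$, $B$, $T$ and their inverses are, on $\Omega$, regular functions of $(\Sigma,W_1,\dots,W_m)$.

\begin{lemma}
\label{lm:mix}
The matrix $F$ has the same law as a matrix $F'$ such that, conditionally on $T$, $NF'\sim\mathcal W(T,N)$.
\end{lemma}

\begin{proof}
Let $Y$ be the $d\times N$ standard Gaussian matrix whose $m$ blocks generate the $W_i$. Its law is invariant under right multiplication by orthogonal or unitary matrices, so $(YY^*)^{-\frac12}Y$ is independent of $YY^*=NW$. By equivariance, $B$ is the mean of the $W^{-\frac12}W_iW^{-\frac12}$, which are functions of $(YY^*)^{-\frac12}Y$. Thus $B$ and $W$ are independent. The matrices $W^{\frac12}BW^{\frac12}$ and $B^{\frac12}WB^{\frac12}$ have the same eigenvalues, and their laws are invariant under orthogonal or unitary conjugation. Hence they have the same law, and we can take $F'=\Sigma^{\frac12}B^{\frac12}WB^{\frac12}\Sigma^{\frac12}$.
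\end{proof}

Let $\Delta(\mu,\mu')$ be the supremum of $|\int\varphi\,\dd\mu-\int\varphi\,\dd\mu'|$ over smooth functions $\varphi$ whose derivatives of orders $0$ to $7$ are bounded by $1$.

\begin{lemma}
\label{lm:rate}
Let $f=f^*$ be regular, and let $\mu_d$ be the law of $f(x)$ under $\tau_{\mu_\Sigma,c_d}$. Then $\Delta(\mu_{f(\Sigma,W_1,\dots,W_m)},\mu_d)=O_P(1/d)$.
\end{lemma}

\begin{proof}
Write $\mathcal E(q)=\frac1d\tr q(\Sigma,W_1,\dots,W_m)-\tau_{\mu_\Sigma,d/n}(q(x))$. Adapting the method of \cite{CGTV}, we first show that for a polynomial $q$ of degree at most $D\ge1$,
\begin{equation}
\label{eq:poly}
\E\big[1_\Omega|\mathcal E(q)|\big]\le CD^5\|q\|_0/d .
\end{equation}
Assume $\|q\|_0=1$, and let $d_0=C_0D^3$ for a large constant $C_0$. For $d<d_0$ the bound holds because $|\mathcal E(q)|\le2$ on $\Omega$.

Consider a product of $r\in\{1,2\}$ normalized traces of monomials, with $e$ Wishart factors in all. Wick's formula expands its expectation over the gluings of $r$ polygons with $2e$ sides in all, see \cite{Redelmeier} for the real case. A gluing with $a$ vertices of column type and $a'$ vertices of row type contributes $(d/n)^{e-a}d^{\,a+a'-e-r}$ times a product of moments of $\mu_\Sigma$. Here $a\le e$, and for a connected gluing Euler's formula gives $a+a'-e-r\le2-2r$. So the expectation and the variance of $\frac1d\tr q$ are polynomials in $1/d$, $d/n$ and the moments. The variance is divisible by $1/d^2$, and by (A) the term of order zero in $1/d$ of the expectation is $\tau(q(x))$. Consequently
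$$\E|\mathcal E(q)|^2=\Phi(\mu_\Sigma,d/n,1/d),$$
where $\Phi(\sigma,c',u)$ is a polynomial of degree $O(D)$ in $c'$, $u$ and the first $2D$ moments of $\sigma$, and is divisible by $u^2$. This holds for all $d$, $n$ with $d/n\in J$ and all $\Sigma$ with spectrum in $[\delta,1/\delta]$.

For any Hermitian tuple $A$, the polynomial $t\mapsto q(I+t(A-I))$ has norm at most $1$ when $|t|\le(1-\delta)/(1+\max_i\|A_i\|)$. Chebyshev's bound on the growth of polynomials gives $\|q(A)\|\le C^D(1+\max_i\|A_i\|)^D$. By Eq.~(\ref{eq:conc}) and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:grid}
\Phi(\mu_\Sigma,d/n,1/d)\le4+C^De^{-d/C}\le5\qquad\text{when }d\ge d_0 .
\end{equation}
Let $M$ be the supremum of $|\Phi|$ over all probability measures $\sigma$ on $[\delta,1/\delta]$, $c'\in J$ and $0<u\le1/d_0$. Fix such a point. By Carath\'eodory's theorem we may assume that $\sigma$ has at most $2D+1$ atoms. Let $d'=\lceil1/u\rceil$, so that $|u-1/d'|\le d_0^{-2}$. Choose $n'$ with $d'/n'\in J$ and $|c'-d'/n'|\le C/d_0$, and round the weights of $\sigma$ to multiples of $1/d'$ with total error at most $(2D+1)/d_0$. Eq.~(\ref{eq:grid}) applies at the new point.

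By Markov's inequality, a polynomial of degree $O(D)$ bounded by $M$ on an interval of length $l$ has derivative at most $CD^2M/l$. We apply it in $u$, in $c'$, and along the segments which join a vector of weights to the vertices of the simplex. It shows that the rounding changes $\Phi$ by at most $CD^3M/d_0\le M/2$. Hence $M\le10$. Two more applications give $|\partial_u^2\Phi|\le CD^4d_0^2$, so that $\Phi\le CD^{10}u^2$. This proves Eq.~(\ref{eq:poly}).

Now let $f=f^*\in\mathcal R_\rho$. We can write $e^{\ii tf}=\sum_jp_j$ with $\sum_je^{\rho j}\|p_j\|_0\le2e^{|t|\|f\|_\rho}$. For some $D\le C(1+|t|)$ we have $\sum_{j>D}j^5\|p_j\|_0\le1$, and then $\|\sum_{j\le D}p_j\|_0\le2$ because $\|e^{\ii tf}\|_0=1$. Eq.~(\ref{eq:poly}) gives $\E[1_\Omega|\mathcal E(e^{\ii tf})|]\le C(1+|t|)^5/d$. After multiplication by a fixed cutoff, the test functions $\varphi$ have Fourier transforms bounded by $C(1+|t|)^{-7}$. On $\Omega$, the distance in the statement is thus at most $C\int|\mathcal E(e^{\ii tf})|(1+|t|)^{-7}\dd t$, whose expectation on $\Omega$ is $O(1/d)$.
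\end{proof}

\subsection{Spectral distribution}

Let $\kappa(c)=\exp\int\log t\,\dd\MP_c(t)=e^{-1}(1-c)^{1-1/c}$, and let $R_m(c)$ be the variance of $\log t$ under $\nu_c\boxtimes\MP_{c/m}$.

\begin{theorem}
\label{th:global}
We have
$$\Delta\big(\mu_{\kappa(c_d)\hat\Sigma},\ \theta_d\boxtimes\MP_{\gamma_d}\big)=O_P(1/d),\qquad \dist(\hat\Sigma,\Sigma)^2=d\,R_m(c_d)+O_P(1).$$
\end{theorem}

\begin{proof}
Take first $\Sigma=I$. By Lemma \ref{lm:rate}, $\mu_B$ tends to $\nu_c$ and $\mu_F$ tends to the law of $\Lambda(x_1,\dots,x_m)$. By Lemma \ref{lm:mix} and the Marchenko--Pastur theorem, this law is $\nu_c\boxtimes\MP_{c/m}$. The identity holds for every value of $c$.

For general $\Sigma$, Lemma \ref{lm:rate} and freeness now give $\Delta(\mu_F,\theta_d\boxtimes\MP_{\gamma_d})=O_P(1/d)$. Since $\det F=\prod_i(\det W_i)^{1/m}$, the same lemma applied to each $W_i$ gives
\begin{equation}
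\label{eq:det}
\det(F)^{1/d}=\kappa(c_d)+O_P(1/d).
\end{equation}
This proves the first assertion. For the second we may take $\Sigma=I$ by equivariance. Then $\frac1d\dist(\hat\Sigma,I)^2$ is the variance of $\log t$ under $\mu_F$.
\end{proof}

\subsection{Extreme eigenvalues}

In view of Lemma \ref{lm:mix}, we have to show that $T$ inherits the conditions $(H_\pm)$ from $\Sigma$. This could fail if $\nu_c$ had too little mass near its edges. The next lemma excludes that possibility.

\begin{lemma}
\label{lm:edge}
Let $f=f^*$ be a regular function of $A_1,\dots,A_m$, let $\nu$ be the law of $f(x_1,\dots,x_m)$, and let $t_+=t_+(\nu)$. For small $\varepsilon>0$,
$$\nu([t_+-\varepsilon,t_+])\ge\frac{\varepsilon^{3/2}}{C\log^6(1/\varepsilon)} .$$
In particular $\int(t_+-t)^{-2}\dd\nu(t)=\infty$. Moreover $\nu$ and $t_+$ depend continuously on $c\in J$.
\end{lemma}

\begin{proof}
Consider the Hilbert space with an orthonormal basis $(e_\omega)$ indexed by the words in $\{1,\dots,m\}$, and the isometries $l_ie_\omega=e_{i\omega}$, which satisfy $l_i^*l_j=\delta_{ij}$. For the state given by the vector $e_\emptyset$, the operators
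$$x_i=(1+\sqrt c\,l_i)(1+\sqrt c\,l_i^*)$$
are free with law $\MP_c$. For $\omega=i_1\dots i_r$, put
$$Q_\omega=\sum_{s=0}^rl_{i_1}\cdots l_{i_s}l^*_{i_{s+1}}\cdots l^*_{i_r}+\sqrt c\,\sum_{s=1}^rl_{i_1}\cdots l_{i_s}l^*_{i_s}\cdots l^*_{i_r}.$$
Then $Q_\emptyset=1$, $Q_i=(x_i-1)/\sqrt c$, and direct multiplication gives
$$Q_iQ_{j\omega}=Q_{ij\omega}+\delta_{ij}\big(Q_\omega+\sqrt c\,Q_{j\omega}\big).$$
So the $Q_\omega$ with $|\omega|\le D$ span the polynomials of degree at most $D$ in the $x_i$. Since $Q_\omega e_\emptyset=e_\omega$, they are orthonormal in $L^2(\tau)$, and we have constructed the GNS representation of $\tau$. The $x_i$, and hence $f(x)$, are norm continuous in $c$, which proves the last assertion.

The operator $\sum_{|\omega|=r}\alpha_\omega Q_\omega$ is a sum of $2r+1$ terms. Up to a factor $\sqrt c$, each has the form $\sum_{u,v}\beta_{uv}l_ul_v^*$, where $u$ and $v$ run over words of two fixed lengths and the nonzero entries of the matrix $\beta$ are the $\alpha_\omega$, each occurring once. Products $l_u$ of the same length are isometries with orthogonal ranges, so each term has norm at most $\|\beta\|\le(\sum|\alpha_\omega|^2)^{1/2}$. Summing over $r\le D$ gives the Haagerup type inequality
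\begin{equation}
\label{eq:RD}
\|q(x)\|^2\le4(D+1)^3\,\tau(q(x)^*q(x))\qquad\text{when }\deg q\le D .
\end{equation}

Choose a self-adjoint polynomial $p$ of degree $O(\log(1/\varepsilon))$ with $\|f-p\|_0\le\varepsilon$. Let $\nu'$ be the law of $p(x)$ and let $t'=t_+(\nu')\ge t_+-\varepsilon$. A rescaled Chebyshev polynomial $h$ of degree $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ satisfies $h(t')=1$, $|h|\le1$ on the support of $\nu'$, and $|h|\le\varepsilon$ on the part of this support below $t'-\varepsilon$. Eq.~(\ref{eq:RD}) applied to $h\circ p$ gives
$$1\le C\varepsilon^{-3/2}\log^6(1/\varepsilon)\,\big(\nu'([t'-\varepsilon,t'])+\varepsilon^2\big),$$
where the term $\varepsilon^2$ is negligible. Finally $f(x)\ge p(x)-\varepsilon$, so the min-max principle for a trace gives $\nu([t_+-3\varepsilon,t_+])\ge\nu'([t'-\varepsilon,t'])$.
\end{proof}

We now pass from $\nu_c$ to $\sigma\boxtimes\nu_c$. All measures in the next lemma are probability measures on a fixed compact subset of $(0,\infty)$. For $\alpha\in\{0,1\}$ and $0\le z\le1/t_+(\mu)$, define in $[0,\infty]$
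$$\psi_\mu(z)=\int\frac{tz}{1-tz}\dd\mu(t),\qquad v^\alpha_\mu(z)=\int\Big(\alpha+\frac{tz}{1-tz}\Big)^2\dd\mu(t).$$

\begin{lemma}
\label{lm:box}
Let $\lambda\ge t_+(\sigma)$ and $V>0$. Suppose that $v^\alpha_\sigma(1/\lambda)>V$ and $v^\alpha_\nu(1/t_+(\nu))=\infty$. Then there is $z_0\in(0,1/t_+(\sigma\boxtimes\nu))$ such that $v^\alpha_{\sigma\boxtimes\nu}(z_0)>V$ and
$$\limsup_j\,z_0\,t_+(\sigma_j\boxtimes\nu_j)<1$$
whenever $\sigma_j\to\sigma$ and $\nu_j\to\nu$ weakly, with $\limsup t_+(\sigma_j)\le\lambda$ and $\limsup t_+(\nu_j)\le t_+(\nu)$.
\end{lemma}

\begin{proof}
Let $w_0=\min(\psi_\sigma(1/\lambda),\psi_\nu(1/t_+(\nu)))$. The inverses $\chi_\sigma$ and $\chi_\nu$ of $\psi_\sigma$ and $\psi_\nu$ are analytic on $[0,w_0)$, and so is
$$\chi(w)=\frac{1+w}{w}\chi_\sigma(w)\chi_\nu(w).$$
By multiplicativity of the $S$-transform \cite{VDN}, $\chi$ is the inverse of $\psi_{\sigma\boxtimes\nu}$ near $0$. For $\mu=\sigma$ or $\nu$, and $z=\chi_\mu(w)$, we have
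\begin{equation}
\label{eq:chi}
\frac{\chi_\mu(w)}{\chi_\mu'(w)}=z\psi_\mu'(z)=v^\alpha_\mu(z)+(1-2\alpha)w-\alpha .
\end{equation}
This quantity equals $v^0_\mu(z)+w$, which is at least $w^2+w$ by Jensen's inequality. Therefore
$$\frac{\chi'}{\chi}=\frac{\chi_\sigma'}{\chi_\sigma}+\frac{\chi_\nu'}{\chi_\nu}-\frac1{w+w^2}\le\min\Big(\frac{\chi_\sigma'}{\chi_\sigma},\frac{\chi_\nu'}{\chi_\nu}\Big).$$
As long as $\chi'>0$, the function $v(w)=\chi(w)/\chi'(w)-(1-2\alpha)w+\alpha$ is thus at least $v^\alpha_\sigma(\chi_\sigma(w))$ and at least $v^\alpha_\nu(\chi_\nu(w))$. If $\chi'$ has a first zero in $(0,w_0)$, then $v$ tends to infinity there. Otherwise $v>V$ near $w_0$ by the hypotheses. In both cases there are $0<w_1<w_2<w_0$ with $v(w_1)>V$ and $\chi'>0$ on $[0,w_2]$. Let $z_0=\chi(w_1)$.

The inverse of $\chi$ continues $\psi_{\sigma\boxtimes\nu}$ analytically along $[0,\chi(w_2)]$. The Taylor series of $\psi_{\sigma\boxtimes\nu}$ has nonnegative coefficients and radius $1/t_+(\sigma\boxtimes\nu)$. By Pringsheim's theorem this radius exceeds $\chi(w_2)>z_0$. Eq.~(\ref{eq:chi}) for $\sigma\boxtimes\nu$ then gives $v^\alpha_{\sigma\boxtimes\nu}(z_0)=v(w_1)>V$.

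Finally, $\psi_{\sigma_j}$ and $\psi_{\nu_j}$ converge locally uniformly in the discs of radii $1/\lambda$ and $1/t_+(\nu)$. The corresponding functions $\chi_j$ therefore converge to $\chi$ in $C^1([0,w_2])$. For large $j$ the same argument gives $1/t_+(\sigma_j\boxtimes\nu_j)>\chi_j(w_2)$, and $\chi_j(w_2)\to\chi(w_2)>z_0$.
\end{proof}

We can now state the main theorem.

\begin{theorem}
\label{th:TW}
Let $\hat\Sigma$ be the Fr\'echet mean of $m$ independent real or complex matrices of law $P\mathcal W(\Sigma,n)$, where $m\ge2$ is fixed, $d\to\infty$, $d/n\to c\in(0,1)$, and $\Sigma\in\mathcal S$ has its spectrum in $[\delta,1/\delta]$. If $\Sigma$ satisfies $(H_+)$, then
$$N^{2/3}\,\frac{\kappa(c_d)\lambda_{\max}(\hat\Sigma)-E_+(\theta_d)}{s_+(\theta_d)}\Rightarrow\mathrm{TW}_k .$$
If $\Sigma$ satisfies $(H_-)$, then
$$N^{2/3}\,\frac{E_-(\theta_d)-\kappa(c_d)\lambda_{\min}(\hat\Sigma)}{s_-(\theta_d)}\Rightarrow\mathrm{TW}_k .$$
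In each case the constants are defined for large $d$, and the scale is bounded away from $0$ and $\infty$.
\end{theorem}

\begin{proof}
It suffices to prove that every subsequence has a further subsequence along which the statement holds. Assume $(H_+)$, and suppose that $\mu_\Sigma\to\sigma$ and $\lambda_{\max}(\Sigma)\to\lambda$. Any limit point $z$ of $z_+(\mu_\Sigma)$ satisfies $z<1/\lambda$ and $\gamma v^0_\sigma(z)=1$. Hence $v^0_\sigma(1/\lambda)>1/\gamma$. Lemma \ref{lm:edge}, applied to the element $b$ of Eq.~(\ref{eq:b}), gives $v^0_{\nu_c}(1/t_+(\nu_c))=\infty$ and the convergence of $\nu_{c_d}$ and $t_+(\nu_{c_d})$. Lemma \ref{lm:box} then provides $z_0$ such that, with $\theta=\sigma\boxtimes\nu_c$,
\begin{equation}
\label{eq:z0}
\gamma\,v^0_\theta(z_0)>1,\qquad\limsup_d\,z_0\,t_+(\theta_d)<1 .
\end{equation}

We show next that, for some $\varepsilon>0$,
\begin{equation}
\label{eq:T}
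\mathbb P\big(z_0\lambda_{\max}(T)\le1-\varepsilon\big)\to1 .
\end{equation}
For $j\ge1$, split the ordered eigenvalues of $\Sigma$ into $j$ consecutive groups of size $d/j+O(1)$, and replace each eigenvalue by the largest one in its group. This gives a matrix $\Sigma^{(j)}\ge\Sigma$. After a diagonal extraction, these $j$ values converge for every $j$. Then $\mu_{\Sigma^{(j)}}$ tends to a measure $\sigma_j$ with $t_+(\sigma_j)=\lambda$, and $\Sigma^{(j)}$ satisfies both hypotheses of (A). The convergence of norms in (A) extends to regular functions by uniform approximation. Thus
$$\lambda_{\max}(T)=\|B^{\frac12}\Sigma B^{\frac12}\|\le\|B^{\frac12}\Sigma^{(j)}B^{\frac12}\|\to t_+(\sigma_j\boxtimes\nu_c)$$
in probability. Since $\sigma_j\to\sigma$, Lemma \ref{lm:box} shows that the limit is smaller than $1/z_0$ for a large fixed $j$. This proves Eq.~(\ref{eq:T}).

By Lemma \ref{lm:rate}, $\Delta(\mu_T,\theta_d)=O_P(1/d)$. Both measures therefore tend to $\theta$, and by Eqs.~(\ref{eq:z0}) and (\ref{eq:T}) their supports stay below and away from $1/z_0$, with probability tending to $1$. So $g_{\mu_T}$ and $g_{\theta_d}$ converge with their derivatives, locally uniformly on $(0,z_0]$ and in probability, to one strictly convex function. Its derivative is negative near $0$, and positive at $z_0$ by Eq.~(\ref{eq:z0}). It follows that $z_+(\theta_d)$ exists, that $z_+(\mu_T)$ and $z_+(\theta_d)$ have a common limit in $(0,z_0)$, and that $s_+(\mu_T)$ and $s_+(\theta_d)$ have a common positive limit.

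The two values of $E_+$ are the minima of $g_{\mu_T}$ and $g_{\theta_d}$ on $(0,z_0]$. For $z$ in this interval, the functions $t\mapsto t/(1-tz)$ have uniformly bounded derivatives of orders $0$ to $7$ near the two supports. Hence
\begin{equation}
\label{eq:E}
|E_+(\mu_T)-E_+(\theta_d)|\le\sup_{(0,z_0]}|g_{\mu_T}-g_{\theta_d}|=O_P(1/d)=o_P(N^{-2/3}).
\end{equation}
Along a further subsequence, $T$ almost surely satisfies all the hypotheses of (B), including $(H_+)$. We apply (B) conditionally on $T$ to the matrix $F'$ of Lemma \ref{lm:mix}, integrate over $T$, and use Eq.~(\ref{eq:E}). This gives
$$N^{2/3}\,\frac{\lambda_{\max}(F)-E_+(\theta_d)}{s_+(\theta_d)}\Rightarrow\mathrm{TW}_k .$$
By Eq.~(\ref{eq:det}), $\kappa(c_d)\hat\Sigma=(1+O_P(1/d))F$, and the first assertion follows.

Assume now $(H_-)$. Writing $\check\mu$ for the image of $\mu$ by $t\mapsto1/t$, we have
$$\int\Big(\frac{tz}{1-tz}\Big)^2\dd\mu(t)=v^1_{\check\mu}(1/z)\qquad\text{for }z>1/t_-(\mu).$$
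If $\mu_\Sigma\to\sigma$ and $\lambda_{\max}(\Sigma^{-1})\to\lambda$, the condition $(H_-)$ thus gives $v^1_{\check\sigma}(1/\lambda)>1/\gamma$. We repeat the first two paragraphs with $\alpha=1$, and with $\Sigma$, $b$, $B$, $T$ replaced by their inverses. We obtain $z_0$ such that $\gamma v^1_{\check\theta}(z_0)>1$ and such that the supports of $\theta_d$ and $\mu_T$ stay above and away from $z_0$. On $[1/z_0,\infty)$, the common limit of $g_{\mu_T}$ and $g_{\theta_d}$ has a positive derivative at $1/z_0$, and a negative derivative for large $z$ because $\gamma<1$. Its only critical point is a nondegenerate maximum. The rest of the proof is unchanged, with maxima on $[1/z_0,\infty)$ in place of minima on $(0,z_0]$.
\end{proof}

The hypotheses on $\Sigma$ are those under which (B) applies to the arithmetic mean of the $X_i$. They hold for $\Sigma=I$. By equivariance, the extreme eigenvalues of the relative error $\Sigma^{-1}\hat\Sigma$ therefore follow the Tracy--Widom law for every $\Sigma\in\mathcal S$, with $\theta_d=\nu_{c_d}$.

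The proof of the limit law for $F$ uses only that $\Lambda$ is equivariant, maps real matrices to real matrices, and is regular together with its inverse. It therefore also applies to the harmonic mean and to finite compositions of weighted geometric means of two matrices, with $\nu_c$ defined by Eq.~(\ref{eq:b}).

\subsection{Efficiency for large $m$}

The limiting error $R_m(c)$ of Theorem \ref{th:global} becomes explicit when $m\to\infty$ with $c$ fixed. Let $y_i=x_i/\kappa(c)$, $z_i=\log y_i$ and $\zeta=\frac1m\sum_iz_i$, and write $\|\cdot\|_2$ for the norm of $L^2(\tau)$. The $z_i$ are centered, and so is $\log\Lambda(y_1,\dots,y_m)$ by Eq.~(\ref{eq:det}). Hence $R_m(c)=\|\log\Lambda(y_1,\dots,y_m)\|_2^2$.

Free centered variables satisfy $\|\sum_iz_i\|\le\max_i\|z_i\|+2(\sum_i\|z_i\|_2^2)^{1/2}$, see \cite{Voiculescu}, so that $\|\zeta\|=O(m^{-1/2})$. The proof of Lemma \ref{lm:newton} is valid in the $C^*$-algebra of the $x_i$, with constants independent of $m$. For large $m$ it gives $h$ with $\|h\|\le2\|\zeta\|$ and $\Psi(h)=0$, and $\Lambda(y_1,\dots,y_m)=(1+h)^{-2}$ by uniqueness \cite{LawsonLim}. As $\Psi(h)=\zeta+2\mathcal Lh+O(\|h\|^2)$, we get
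$$\|\log\Lambda(y_1,\dots,y_m)-\mathcal L^{-1}\zeta\|=O(1/m).$$

Let $\bar\phi=\iint\phi(\log s-\log t)\,\dd\MP_c(s)\dd\MP_c(t)$. For $i\ne j$, the element $\phi(\ad z_i)z_j-\bar\phi z_j$ lies in the closed span of the products of centered functions of the $x$'s with indices $(i,j)$, $(j,i)$ or $(i,j,i)$. By freeness, the elements attached to different pairs $\{i,j\}$ are orthogonal. These elements and the $m$ terms with $i=j$ are bounded, so that
$$\|\mathcal L\zeta-\bar\phi\zeta\|_2=\frac1{m^2}\Big\|\sum_{i,j}\big(\phi(\ad z_i)z_j-\bar\phi z_j\big)\Big\|_2=O(1/m).$$
On $L^2(\tau)$ the operator $\mathcal L$ is self-adjoint and $\mathcal L\ge1$, because $\phi\ge1$. Thus $\|\mathcal L^{-1}\zeta-\zeta/\bar\phi\|_2=O(1/m)$, and $mR_m(c)\to\operatorname{Var}(\log t)/\bar\phi^2$ with $t\sim\MP_c$.

It remains to compute $\bar\phi$. The equilibrium equation of the Marchenko--Pastur law reads
$$c\iint\frac{f(s)-f(t)}{s-t}\,\dd\MP_c(s)\dd\MP_c(t)=\int f(t)\Big(1-\frac{1-c}{t}\Big)\dd\MP_c(t).$$
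For $f(t)=t\log t$, the difference quotient is $\phi(\log s-\log t)+\frac12(\log s+\log t)$. This gives $c\bar\phi=\operatorname{Cov}(t,\log t)$. Since $\operatorname{Var}(t)=c$, we have proved the following.

\begin{theorem}
\label{th:eff}
For $c\in(0,1)$, let $e(c)$ be the squared correlation of $t$ and $\log t$ under $\MP_c$. Then $R_m(c)\sim\dfrac{c}{m\,e(c)}$ as $m\to\infty$.
\end{theorem}

For the normalized arithmetic mean $\pi(\sum_iX_i)$, the corresponding error is the variance of $\log t$ under $\MP_{c/m}$, which is equivalent to $c/m$. So $e(c)$ is the relative efficiency of the Fr\'echet mean. It tends to $1$ as $c\to0$. The moments $\int t^a\dd\MP_1=\Gamma(2a+1)/(\Gamma(a+1)\Gamma(a+2))$ show that it tends to $27/(12+4\pi^2)\approx0.52$ as $c\to1$.

\section{Conclusion}

In high dimension, the Fr\'echet mean of a projective Wishart sample has the global spectrum and the edge fluctuations of a normalized Wishart matrix with $mn$ degrees of freedom, whose parameter has spectral distribution $\mu_\Sigma\boxtimes\nu_{d/n}$. Two questions are not settled here. The first is the behaviour of the edges when $d/n\to1$ or when $m$ grows with $d$. The second is universality for non-Gaussian data, where Lemma \ref{lm:mix} is no longer available.

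\end{document}
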